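\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\rank}{\textnormal{rank}}
\newcommand{\codim}{\textnormal{codim}\,}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Unfolding Ranks Approximate the CP-Rank \\ of Tensors with Long Banded Slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we bound the CP-rank by matrix ranks, with an optimal constant, for real or complex tensors of size $n_1\times\cdots\times n_k\times N\times N$, where $n_1,\ldots,n_k$ are fixed and the $N\times N$ slices have bandwidth, or more generally off-diagonal rank, $o(N)$. We show that the CP-rank is at most the sum of $2^k$ unfolding ranks plus $o(N)$. Up to this error, the largest unfolding rank thus approximates the CP-rank within the factor $2^k$, and no smaller factor works for all $n_1,\ldots,n_k$. At order four, if one slice is nonsingular, the CP-rank is at most $4+o(1)$ times the M$^+$-rank. The same construction shows that the outer product of any $n\times n\times n$ tensor with a matrix of sufficiently large rank $L$ has CP-rank $O(nL)$, although the product of the two ranks is generically of order $n^2L$. It also multiplies an $n\times n$ matrix by an $n\times L$ matrix with $2nL+o(L)$ bilinear multiplications as $L\to\infty$, against a known lower bound of $(2n-1)L$.
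\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ow-rank} tensor models are used throughout signal processing and data analysis \cite{KB09}. The basic measure of their complexity is the CP-rank.

\begin{definition}
Let $\FF$ be $\mathbb{R}$ or $\mathbb{C}$. The {\it CP-rank} $\rank_{CP}(\T)$ of a $d$-th order tensor $\T$ over $\FF$ is the least number of outer products $a^1\otimes\cdots\otimes a^d$ of vectors over $\FF$ that sum to $\T$.
\end{definition}

The CP-rank is NP-hard to compute \cite{H90}, so recovery methods often replace it by the ranks of matrices obtained by unfolding the tensor \cite{MHWG14,JMZ18}. Jiang, Ma and Zhang \cite{JMZ18} proposed the {\it M$^+$-rank} of an even-order tensor, which is the largest rank of an unfolding with half of the modes on each side. It is a lower bound for the CP-rank. They proved that the two ranks agree for outer products of matrices, and observed equality numerically for certain random sums of such products.

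In general the approximation can be poor. For an $n\times n\times N\times N$ tensor with $N\ge 2n$, the argument in \cite{JMZ18} bounds the ratio of the two ranks by $n^2$, and a dimension count shows that the ratio is at least $n/3$ for a generic tensor. This raises the question of which structure makes unfolding ranks accurate up to a factor that does not depend on the dimensions.

Suppose that the $N\times N$ slices are block diagonal, or banded, as for a family of time-varying filters. Each diagonal block is an arbitrary small tensor, whose CP-rank can be much larger than its unfolding ranks. One might expect these gaps to add up. We show that they do not. Once the blocks are numerous, they can be decomposed jointly, and the cost of each block falls to the sum of its unfolding ranks.

\subsection{Related Work}

Shitov \cite{S19} showed that the CP-rank is not additive under direct sums. Christandl, Jensen and Zuiddam \cite{CJZ18} showed that it is not multiplicative under the outer product, and the same was shown for border rank in \cite{CGJ19}. Their examples multiply tensors of order at least three. We obtain an unbounded saving when one factor is a matrix.

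A {\it rank method} bounds the CP-rank from below by mapping tensors linearly to matrices. Efremenko, Garg, Oliveira and Wigderson \cite{EGOW18} proved that, for order $k$ and dimension $n$, such methods cannot give more than $2^kn^{\lfloor k/2\rfloor}$. A geometric form of this barrier uses the cactus rank \cite{G17}, which is at most the dimension of a space of partial derivatives \cite{BR13}. The sum of unfolding ranks used below is a dimension of this kind. These results limit proof techniques and do not produce CP-decompositions. Indeed, generic tensors and the explicit tensors of \cite{L26} lie beyond the barrier. Our theorem turns the same quantity into an upper bound on the CP-rank per block. Potechin \cite{P17} found a phenomenon of this type for amortized branching programs.

For rectangular matrix multiplication, Lotti and Romani \cite{LR83} showed that $n^{1+o(1)}L$ multiplications suffice to multiply an $n\times n$ matrix by an $n\times L$ matrix when $L$ is large enough in terms of $n$. Landsberg and Ottaviani \cite{LO15} proved the lower bound $(2n-1)L$. We are not aware of an earlier upper bound of the form $O(nL)$.

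Our construction multiplies polynomials by evaluation and interpolation, as in the classical Toom--Cook method. Its interpolation step is an elementary relative of the asymptotic theorem of Alexander and Hirschowitz \cite{AH00}, and it uses a standard reduction to monomials; see, e.g., \cite{D07}.

\subsection{Our Contributions}

First, we bound the CP-rank of an arbitrary sum of tensors by the sum of their unfolding ranks, up to a factor $1+\epsilon$ and an additive term that does not depend on the number of summands (Theorem~\ref{thm:main}). Second, for fixed $n_1,\ldots,n_k$ and $N\times N$ slices of off-diagonal rank $o(N)$, we deduce that the CP-rank is at most $2^k$ times the largest unfolding rank plus $o(N)$ (Theorem~\ref{thm:band}). We show that $2^k$ is optimal for every $k$ (Proposition~\ref{prop:tight}). Third, we determine, up to a factor depending only on the order, the CP-rank of the outer product of any tensor with a matrix of sufficiently large rank. Finally, we give applications to very rectangular matrix multiplication and to asymptotic rank.

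The additive term is roughly exponential in $n_1+\cdots+n_k$, so these results concern very long modes. Theorem~\ref{thm:poly} gives a weaker bound for outer products at polynomial size.

{\bf Notation.} We write $[k]=\{1,\ldots,k\}$ and $\langle x,y\rangle=\sum_i x_iy_i$, without conjugation. The symbols $\otimes$ and $\boxtimes$ denote the outer product and the Kronecker product. Throughout, $k\ge1$ and
\[
s=\sum_{j=1}^k n_j,\qquad \nu=\prod_{j=1}^k n_j,\qquad K_\epsilon=(7s/\epsilon)^s .
\]
All results hold over both $\mathbb{R}$ and $\mathbb{C}$.

\section{Unfolding Ranks and Interpolation with Derivatives}

In this section, we define the unfolding ranks that appear in our bounds and prove the interpolation lemmas needed later.

\subsection{Unfoldings that Separate the Last Two Modes}

Let $\T\in\FF^{n_1\times\cdots\times n_k\times p\times q}$. We call its first $k$ modes {\it short}. For $i=(i_1,\ldots,i_k)$, the {\it slice} $T_i$ is the $p\times q$ matrix obtained by fixing the short indices. For $x=(x^1,\ldots,x^k)$ with $x^j\in\FF^{n_j}$, let
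\[
\T(x)=\sum_i x^1_{i_1}\cdots x^k_{i_k}\,T_i .
\]
For $S\subseteq[k]$ we write $i_S=(i_j)_{j\in S}$ and $S^c=[k]\setminus S$.

\begin{definition}
For $S\subseteq[k]$, let $U_S(\T)$ be the block matrix that has $T_i$ in block row $i_{S^c}$ and block column $i_S$. Let $r_S(\T)$ be its rank, and put
\[
\mu(\T)=\max_{S\subseteq[k]}r_S(\T),\qquad \sigma(\T)=\sum_{S\subseteq[k]}r_S(\T).
\]
\end{definition}

Here $r_\emptyset$ and $r_{[k]}$ are the Tucker ranks of the last two modes. For $k=2$, the other two ranks belong to square unfoldings. Each $r_S$ is subadditive and equals one on a rank-one tensor. Hence
\begin{equation}\label{eq:basic}
2^{-k}\sigma(\T)\le\mu(\T)\le\rank_{CP}(\T).
\end{equation}
Since $U_S(\T)$ has $\nu pq$ entries, we also have
\begin{equation}\label{eq:size}
\mu(\T)\le\sqrt{\nu pq}.
\end{equation}
Multiplying all slices by a fixed matrix does not increase $r_S$, and $r_S$ is multiplicative under Kronecker products.

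We call $\T$ {\it block diagonal} with blocks $\T_1,\ldots,\T_L$ if $\T(x)=\textnormal{diag}(\T_1(x),\ldots,\T_L(x))$ for all $x$. In this case $U_S(\T)$ is block diagonal after permuting its rows and columns, so
\begin{equation}\label{eq:add}
r_S(\T)=\sum_{\ell=1}^L r_S(\T_\ell).
\end{equation}
We denote by $\T^{[L]}$ the block diagonal tensor with $L$ blocks equal to $\T$.

\subsection{Prescribing Mixed Derivatives}

Let $P_t$ be the space of polynomials in $y=(y^1,\ldots,y^k)$, $y^j\in\FF^{n_j}$, that have total degree at most $t$ in each group $y^j$. Its monomials are the $y^\alpha$ with $\alpha$ in
\[
\Delta_t=\Big\{(\alpha^1,\ldots,\alpha^k):\ \alpha^j\in\mathbb{Z}_{\ge0}^{n_j},\ \sum_a\alpha^j_a\le t\Big\},
\]
and its dimension is
\[
h_t=\prod_{j=1}^k\binom{n_j+t}{n_j}.
\]
We also regard $\Delta_t$ as a set of points in $\FF^s$. The following fact is classical.

\begin{lemma}\label{lem:grid}
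Evaluation on $\Delta_t$ is a bijection from $P_t$ to $\FF^{\Delta_t}$.
\end{lemma}
\begin{IEEEproof}
For $\alpha\in\Delta_t$, the polynomial $\prod_{j,a}\binom{y^j_a}{\alpha^j_a}$ lies in $P_t$. It equals one at $\alpha$, and it vanishes at $\beta\in\Delta_t$ unless $\beta\ge\alpha$ coordinatewise. The evaluation matrix of these $h_t$ polynomials is therefore triangular with unit diagonal.
\end{IEEEproof}

Write
\[
y_{i_S}=\prod_{j\in S}y^j_{i_j},\qquad \partial_{i_S}=\prod_{j\in S}\frac{\partial}{\partial y^j_{i_j}} .
\]
As $S$ and $i_S$ vary, the monomials $y_{i_S}$ form a basis of $P_1$. For a point $z\in\FF^s$, define
\[
J_zf=\big(\partial_{i_S}f(z)\big)_{S,\,i_S}\in\FF^{h_1}.
\]
The entry for $S=\emptyset$ is $f(z)$. The next lemma says that these derivatives can be prescribed within any subspace that is not too small.

\begin{lemma}\label{lem:jet}
Let $D\ge1$, and let $W\subseteq P_D$ be a subspace of codimension less than $h_{D-1}$. Then $J_z(W)=\FF^{h_1}$ for all $z$ outside the zero set of some nonzero polynomial.
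\end{lemma}
\begin{IEEEproof}
Choose an integer vector $\gamma$ such that the weights $\langle\gamma,\alpha\rangle$, $\alpha\in\Delta_D$, are distinct. By Gaussian elimination, $W$ has a basis
\[
f_\alpha=y^\alpha+\text{terms of smaller weight},\qquad \alpha\in\Gamma,
\]
where $\Gamma\subseteq\Delta_D$ and $|\Gamma|>h_D-h_{D-1}$. Let $H(z)$ be the matrix with rows $J_zf_\alpha$. Its minors are polynomials in $z$, so it suffices to find one $z$ at which $H(z)$ has rank $h_1$.

For $\tau>0$, take the point $z$ with coordinates $z^j_a=\tau^{\gamma^j_a}$. The variables in $y_{i_S}$ are distinct, so $y_{i_S}\partial_{i_S}y^\alpha=\alpha_{i_S}y^\alpha$. It follows that
\[
\lim_{\tau\to\infty}\tau^{-\langle\gamma,\alpha\rangle}\,z_{i_S}\,\partial_{i_S}f_\alpha(z)=\alpha_{i_S}.
\]
Thus $H(z)$, after scaling its rows and columns, converges to the matrix $(\alpha_{i_S})$ with rows indexed by $\alpha\in\Gamma$. It remains to show that this limit has independent columns.

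A dependence among the columns is a nonzero $f\in P_1$ that vanishes on $\Gamma$. Then $fP_{D-1}$ is a subspace of $P_D$ of dimension $h_{D-1}$ whose elements vanish on $\Gamma$. By Lemma~\ref{lem:grid}, the polynomials in $P_D$ that vanish on $\Gamma$ form a space of dimension $h_D-|\Gamma|<h_{D-1}$. This is a contradiction.
\end{IEEEproof}

We need a version for vectors $u=(u_1,\ldots,u_G)$ of polynomials.

\begin{lemma}\label{lem:vec}
Let $D\ge1$ and $G\ge b\ge1$. Let $V\subseteq P_D^G$ be a subspace of codimension less than $(G-b+1)h_{D-1}$. Then there are a point $z$ and indices $g_1<\cdots<g_b$ such that
\[
u\mapsto(J_zu_{g_1},\ldots,J_zu_{g_b})
\]
maps $V$ onto $(\FF^{h_1})^b$.
\end{lemma}
\begin{IEEEproof}
For $g\in[G]$, let
\[
W_g=\{u_g:\ u\in V,\ u_1=\cdots=u_{g-1}=0\}\subseteq P_D.
\]
Then $\sum_g\dim W_g=\dim V$, and so $\sum_g\codim W_g=\codim V$. Consequently at most $G-b$ of the spaces $W_g$ have codimension $h_{D-1}$ or more. Choose $g_1<\cdots<g_b$ among the other indices. By Lemma~\ref{lem:jet}, there is one point $z$ for which $J_z$ maps each of $W_{g_1},\ldots,W_{g_b}$ onto $\FF^{h_1}$.

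We can now prescribe $J_zu_{g_1},\ldots,J_zu_{g_b}$ in this order. At step $a$ we add an element of $V$ whose first $g_a-1$ components vanish, which leaves the earlier prescriptions intact.
\end{IEEEproof}

\section{Bounding the CP-Rank by Unfolding Ranks}

In this section, we first prove a bound for sums of tensors. We then apply it to banded slices and show that the resulting constant cannot be improved.

\subsection{Bounds for Sums of Many Tensors}

The idea is to encode the short modes by a polynomial in $P_1$, and the last mode by polynomials in $P_D$. Each summand is computed from the derivatives of their products at its own point. All summands share one polynomial multiplication, and for large $D$ its cost barely exceeds the number of conditions that they impose.

\begin{theorem}\label{thm:main}
Let $\T=\sum_{\ell=1}^L\T_\ell$ in $\FF^{n_1\times\cdots\times n_k\times p\times q}$, and let $b\ge1$ be an integer with $r_\emptyset(\T_\ell)\le b$ for all $\ell$. For every integer $D\ge1$,
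\begin{equation}\label{eq:main}
\rank_{CP}(\T)\le\prod_{j=1}^k\Big(1+\frac{n_j}{D}\Big)^2\sum_{\ell=1}^L\sigma(\T_\ell)+b\,h_{D+1}.
\end{equation}
In particular, for every $0<\epsilon\le1$,
\begin{equation}\label{eq:eps}
\rank_{CP}(\T)\le(1+\epsilon)\sum_{\ell=1}^L\sigma(\T_\ell)+K_\epsilon b.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The rows of all slices of $\T_\ell$ span a space of dimension at most $b$. Choose $Q_\ell\in\FF^{b\times q}$ with this row space, and $R_\ell$ with $Q_\ell R_\ell Q_\ell=Q_\ell$. Define $\A_\ell$ by $\A_\ell(x)=\T_\ell(x)R_\ell$, and denote its $p\times b$ slices by $A_{\ell,i}$. Then
\[
\T_\ell(x)=\A_\ell(x)Q_\ell,\qquad \sigma(\A_\ell)=\sigma(\T_\ell).
\]
Put
\[
\Sigma=\sum_{\ell=1}^L\sigma(\T_\ell),\qquad G=b+\lfloor\Sigma/h_{D-1}\rfloor,
\]
so that $\Sigma<(G-b+1)h_{D-1}$.

{\it Step 1: choosing the points.} To each $\ell$ we shall assign a point $z_\ell$ and $b$ distinct indices in $[G]$. For a vector $u$ of $G$ polynomials, $u^{(\ell)}$ denotes its subvector on these indices. Define
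\[
\Phi_{\ell,S}(u)=U_S(\A_\ell)\,\big(\partial_{i_S}u^{(\ell)}(z_\ell)\big)_{i_S}.
\]
In other words, block $i_{S^c}$ of this vector is
\begin{equation}\label{eq:Phi}
\Phi_{\ell,S}(u)_{i_{S^c}}=\sum_{i_S}A_{\ell,i}\,\partial_{i_S}u^{(\ell)}(z_\ell)\in\FF^p.
\end{equation}
The linear map $\Phi_\ell=(\Phi_{\ell,S})_S$ sends $P_D^G$ into
\[
E_\ell=\bigoplus_{S\subseteq[k]}\textnormal{range}\;U_S(\A_\ell),
\]
which has dimension $\sigma(\T_\ell)$.

We make the assignments one at a time. Suppose that $\Phi_1,\ldots,\Phi_{\ell-1}$ are defined, and let $V_\ell\subseteq P_D^G$ be their common kernel. Its codimension is at most $\Sigma$, so Lemma~\ref{lem:vec} applies. Assign to $\ell$ the point and the indices given by that lemma. As $u$ ranges over $V_\ell$, the vectors $\partial_{i_S}u^{(\ell)}(z_\ell)$ jointly take all possible values. Hence $\Phi_\ell(V_\ell)=E_\ell$. By induction,
\[
(\Phi_1,\ldots,\Phi_L):P_D^G\to E_1\oplus\cdots\oplus E_L
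\]
is onto. There is therefore a linear map $v\mapsto u_v$ from $\FF^q$ to $P_D^G$ such that, for every $\ell$,
\begin{equation}\label{eq:cond}
\Phi_{\ell,S}(u_v)=\begin{cases}U_\emptyset(\A_\ell)\,Q_\ell v,& S=\emptyset,\\ 0,& S\ne\emptyset.\end{cases}
\end{equation}

{\it Step 2: recovering $\T$ from a product.} Let
\[
\pi_x(y)=\prod_{j=1}^k\langle x^j,y^j\rangle\in P_1,
\]
and define the linear map $\Psi:P_{D+1}^G\to\FF^p$ by
\[
\Psi(F)=\sum_{\ell=1}^L\sum_i A_{\ell,i}\,\partial_{i_{[k]}}F^{(\ell)}(z_\ell).
\]
The product rule gives
\[
\partial_{i_{[k]}}(\pi_xu)=\sum_{S\subseteq[k]}\ \prod_{j\in S}\langle x^j,y^j\rangle\prod_{j\notin S}x^j_{i_j}\;\partial_{i_S}u.
\]
Together with \eqref{eq:Phi}, this shows that $\Psi(\pi_xu)$ equals
\[
\sum_{\ell,\,S}\ \prod_{j\in S}\langle x^j,z_\ell^j\rangle\sum_{i_{S^c}}\prod_{j\notin S}x^j_{i_j}\;\Phi_{\ell,S}(u)_{i_{S^c}}.
\]
For $u=u_v$, the terms with $S\neq\emptyset$ vanish by \eqref{eq:cond}. The remaining terms give
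\begin{equation}\label{eq:identity}
\Psi(\pi_xu_v)=\sum_{\ell=1}^L\A_\ell(x)Q_\ell v=\T(x)v.
\end{equation}

{\it Step 3: the decomposition.} By Lemma~\ref{lem:grid}, there are vectors $c_{g,\alpha}\in\FF^p$ such that
\[
\Psi(F)=\sum_{g=1}^G\sum_{\alpha\in\Delta_{D+1}}F_g(\alpha)\,c_{g,\alpha}\quad\text{for all }F\in P_{D+1}^G.
\]
By linearity, $(u_v)_g(\alpha)=\langle d_{g,\alpha},v\rangle$ for some $d_{g,\alpha}\in\FF^q$. Since \eqref{eq:identity} holds for all $x$ and $v$, we obtain
\[
\T=\sum_{g=1}^G\sum_{\alpha\in\Delta_{D+1}}\alpha^1\otimes\cdots\otimes\alpha^k\otimes c_{g,\alpha}\otimes d_{g,\alpha}.
\]
The number of terms is
\[
Gh_{D+1}\le\frac{h_{D+1}}{h_{D-1}}\,\Sigma+b\,h_{D+1}.
\]
This proves \eqref{eq:main}, because
\[
\frac{h_{D+1}}{h_{D-1}}=\prod_{j=1}^k\Big(1+\frac{n_j}{D}\Big)\Big(1+\frac{n_j}{D+1}\Big).
\]

Finally, take $D=\lceil4s/\epsilon\rceil$. The product in \eqref{eq:main} is then at most $e^{2s/D}\le e^{\epsilon/2}\le1+\epsilon$, and $h_{D+1}\le(D+2)^s\le K_\epsilon$. This proves \eqref{eq:eps}.
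\end{IEEEproof}

The decomposition is exact, and its factors in the short modes come from a fixed integer grid. Combining the theorem with \eqref{eq:basic} and \eqref{eq:add} gives the following.

\begin{corollary}\label{cor:block}
If $\T$ is block diagonal and each block has at most $b$ columns, then for $0<\epsilon\le1$,
\[
\mu(\T)\le\rank_{CP}(\T)\le(1+\epsilon)\,\sigma(\T)+K_\epsilon b.
\]
\end{corollary}

\subsection{Bounds for Tensors with Banded Slices}

We now let $p=q=N$. We say that $\T$ has {\it off-diagonal rank at most $w$} if, in every slice, each submatrix lying strictly above or strictly below the main diagonal has rank at most $w$. This holds in particular if every slice has bandwidth at most $w$, meaning that its entries at distance more than $w$ from the diagonal vanish.

\begin{theorem}\label{thm:band}
Let $\T\in\FF^{n_1\times\cdots\times n_k\times N\times N}$ have off-diagonal rank at most $w$, where $1\le w\le N$. For $0<\epsilon\le1$,
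\[
\rank_{CP}(\T)\le(1+\epsilon)\,\sigma(\T)+C_\epsilon\sqrt{Nw},
\]
where $C_\epsilon=2K_\epsilon+2\nu(2^{k+1}+1)$. Consequently, if $n_1,\ldots,n_k$ are fixed and $w=o(N)$, then
\begin{align*}
\mu(\T)\le\rank_{CP}(\T)&\le\sigma(\T)+o(N)\\
&\le2^k\mu(\T)+o(N).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $b=\lceil\sqrt{Nw}\rceil\le2\sqrt{Nw}$. Divide $[N]$ into $L=\lceil N/b\rceil$ intervals of length at most $b$, and note that $L-1\le\sqrt{N/w}$. Write $\T=\mathcal{D}+\mathcal{E}$, where $\mathcal{D}$ keeps the corresponding diagonal blocks of each slice.

A slice of $\mathcal{E}$ is the sum of $2(L-1)$ matrices of rank at most $w$, namely the parts below and to the right of each of the first $L-1$ diagonal blocks. Decomposing the $\nu$ slices separately gives
\[
\rank_{CP}(\mathcal{E})\le\rho:=2\nu\sqrt{Nw}.
\]
Thus $\sigma(\mathcal{D})\le\sigma(\T)+2^k\rho$. By Corollary~\ref{cor:block},
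\[
\rank_{CP}(\T)\le(1+\epsilon)\big(\sigma(\T)+2^k\rho\big)+K_\epsilon b+\rho,
\]
which implies the first claim. By \eqref{eq:size} we have $\sigma(\T)\le2^k\sqrt\nu\,N$. The second claim follows by letting $N\to\infty$ and then $\epsilon\to0$.
\end{IEEEproof}

For third-order tensors, the theorem says that any fixed number of slices of bandwidth $o(N)$ have CP-rank at most $2N+o(N)$. For fourth-order tensors, it can be stated in terms of the M$^+$-rank alone.

\begin{corollary}\label{cor:four}
Fix $n_1$ and $n_2$. Let $\T\in\FF^{n_1\times n_2\times N\times N}$ have off-diagonal rank $o(N)$, and suppose that $\T(x)$ is nonsingular for some $x$. Then
\[
\rank_{M^+}(\T)\le\rank_{CP}(\T)\le(4+o(1))\,\rank_{M^+}(\T).
\]
\end{corollary}
\begin{IEEEproof}
The matrix $\T(x)$ is obtained from $U_{\{1\}}(\T)$ by combining block rows and block columns. Hence $\rank_{M^+}(\T)\ge r_{\{1\}}(\T)\ge N$. The ranks $r_\emptyset$ and $r_{\{1,2\}}$ are at most $N$, and $r_{\{1\}}$ and $r_{\{2\}}$ belong to square unfoldings. Therefore $\sigma(\T)\le4\,\rank_{M^+}(\T)$, and Theorem~\ref{thm:band} applies.
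\end{IEEEproof}

\subsection{Tightness of the Bounds}

For $n\ge2$, let $\mathcal{K}_{n,k}$ be the tensor with $k$ short modes of dimension $n^2$ that is defined by
\[
\mathcal{K}_{n,k}(X^1,\ldots,X^k)=X^1\boxtimes\cdots\boxtimes X^k,\qquad X^j\in\FF^{n\times n}.
\]
Part (ii) below is the bound of Landsberg and Ottaviani \cite{LO15} when $k=1$. The general case multiplies $k$ copies of their construction, in the manner of \cite{CJZ18}. We include a short proof.

\begin{proposition}\label{prop:tight}
Let $\T=\mathcal{K}_{n,k}^{[L]}$ and $N=n^kL$. Then
\begin{itemize}
\item[(i)] $r_S(\T)=N$ for every $S\subseteq[k]$;
\item[(ii)] $\rank_{CP}(\T)\ge(2-1/n)^kN$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
The slices of $\mathcal{K}_{n,1}$ are the matrix units $E_{ab}$, so $U_\emptyset(\mathcal{K}_{n,1})$ and $U_{\{1\}}(\mathcal{K}_{n,1})$ both have rank $n$. Up to permutations, $U_S(\T)$ is the Kronecker product of $I_L$ and $k$ such matrices. This proves part (i).

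Let $\Omega^m$ be the space of alternating polynomials in $m$ variables with degree at most $2n-2$ in each variable. It is the $m$-th exterior power of the $(2n-1)$-dimensional space $\Omega^1$. For $X\in\FF^{n\times n}$, put $f_X(t)=\sum_{a,b}X_{ab}t^{a+b-2}$. Let $\Lambda(X):\Omega^{n-1}\to\Omega^n$ be exterior multiplication by $f_X$, that is,
\[
(\Lambda(X)\omega)(t_1,\ldots,t_n)=\sum_{m=1}^n(-1)^{m-1}f_X(t_m)\,\omega(t_{-m}),
\]
where $t_{-m}$ omits the variable $t_m$. Exterior multiplication by one vector has rank at most $\beta=\binom{2n-2}{n-1}$ on $\Omega^{n-1}$.

We claim that $Z=\sum_{a,b}\Lambda(E_{ab})\boxtimes E_{ab}$ is injective. Let $(\omega_1,\ldots,\omega_n)$ be in its kernel, and set $F(t;\cdot)=\sum_b t^{b-1}\omega_b(\cdot)$. Then
\[
\sum_{m=1}^n(-1)^{m-1}t_m^{a-1}F(t_m;t_{-m})=0,\qquad a=1,\ldots,n.
\]
For distinct $t_1,\ldots,t_n$, this is a nonsingular Vandermonde system. Hence $F$ is the zero polynomial, and every $\omega_b$ is zero. It follows that
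\[
\rank(Z)=n\binom{2n-1}{n-1}=(2n-1)\beta.
\]

Now consider the linear map from tensors to matrices that sends $X^1\otimes\cdots\otimes X^k\otimes c\otimes d$ to
\[
\Lambda(X^1)\boxtimes\cdots\boxtimes\Lambda(X^k)\boxtimes cd^\top.
\]
The image of a rank-one tensor has rank at most $\beta^k$. Up to permutations, the image of $\T$ is $Z^{\boxtimes k}\boxtimes I_L$, which has rank $(2n-1)^k\beta^kL$. Therefore $\rank_{CP}(\T)\ge(2n-1)^kL$, which is part (ii).
\end{IEEEproof}

\begin{remark}
The tensor in Proposition~\ref{prop:tight} has bandwidth at most $n^k$, independently of $L$. Letting $L\to\infty$ and then $n\to\infty$ shows that $2^k$ in Theorem~\ref{thm:band} cannot be replaced by a smaller number depending only on $k$. For $k=2$ we have $\T(I_n,I_n)=I_N$, and the third square unfolding has only $n^4$ rows. Thus $\rank_{M^+}(\T)=N$ for $L\ge n^2$, and the constant $4$ in Corollary~\ref{cor:four} is optimal as well.
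\end{remark}

\begin{remark}
The assumption $w=o(N)$ cannot be relaxed to $w\le\delta N$ with an absolute constant $\delta>0$. The tensors of bandwidth $w$ form a space of dimension at least $\nu Nw$, while a rank-one term has at most $s+2N$ parameters. A generic tensor of bandwidth $w$ therefore has CP-rank at least $\nu Nw/(s+2N)$. For the size $n\times n\times N\times N$ with $N\ge2n$ and $w=\delta N$, this is at least $\delta n^2N/3$, whereas every unfolding has rank at most $nN$.
\end{remark}

\section{Outer Products, Matrix Multiplication and Asymptotic Rank}

In this section, we apply Theorem~\ref{thm:main} to many copies of one tensor.

\subsection{The Outer Product with a Matrix}

For an outer product in which every factor is a matrix, the CP-rank is an unfolding rank \cite{JMZ18}. We show that a single matrix factor of large rank gives the same conclusion up to a constant.

Regard $\A\in\FF^{n_1\times\cdots\times n_k}$ as a tensor with $1\times1$ slices. Then $\mu(\A)$ is the largest rank of any unfolding of $\A$.

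\begin{theorem}\label{thm:outer}
For every $k$-th order tensor $\A$, every matrix $B$ of rank $L$ and every $0<\epsilon\le1$,
\[
\mu(\A)L\le\rank_{CP}(\A\otimes B)\le(1+\epsilon)\,\sigma(\A)L+K_\epsilon.
\]
In particular, $\rank_{CP}(\A\otimes B)\le(2^k+o(1))\,\mu(\A)L$ for fixed $\A$ as $L\to\infty$.
\end{theorem}
\begin{IEEEproof}
The lower bound follows from $U_S(\A\otimes B)=U_S(\A)\boxtimes B$. For the upper bound, write $B=\sum_{\ell=1}^Lc_\ell\otimes d_\ell$. Apply \eqref{eq:eps} to $\T_\ell=\A\otimes c_\ell\otimes d_\ell$ with $b=1$.
\end{IEEEproof}

For an $n\times n\times n$ tensor we have $\sigma(\A)\le6n+2$. Thus $\rank_{CP}(\A\otimes B)\le(6n+2+o(1))L$, while the product of the two ranks is at least $n^2L/3$ for generic $\A$. Multiplicativity therefore fails by a factor of order $n$. No larger order is possible for this size, because $\rank_{CP}(\A)\le n\,\mu(\A)$.

\begin{remark}
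Suppose that a rank method proves $\rank_{CP}(\A)\ge R$. Taking the Kronecker product with the identity map on matrices, it also proves $\rank_{CP}(\A\otimes B)\ge RL$. Theorem~\ref{thm:outer} then forces $R\le\sigma(\A)$. For cubical tensors of dimension $n$, this recovers the barrier $2^kn^{\lfloor k/2\rfloor}$ of \cite{EGOW18}. It also explains the barrier: a stronger bound from a rank method would imply a false statement about $\A\otimes B$.
\end{remark}

A large saving already occurs when $L$ is polynomial in the dimension.

\begin{theorem}\label{thm:poly}
Let $0<\delta\le1$, $\theta=\lceil8^{k/\delta}\rceil$ and $n\ge2$. If $\A\in\FF^{n\times\cdots\times n}$ has order $k$ and $B$ has rank $L\ge n^{4\theta k}$, then
\[
\rank_{CP}(\A\otimes B)\le2(\theta n)^{k/2+\delta}L.
\]
\end{theorem}
\begin{IEEEproof}
Let $m=\lceil\log_\theta n\rceil$, so that $\theta^m\le\theta n$ and $m\le2\log_2n$. Pad each mode of $\A$ with zeros to dimension $\theta^m$, and split it into $m$ modes of dimension $\theta$. Call the resulting tensor $\A'$. Merging factors and discarding the padding shows that $\rank_{CP}(\A\otimes B)\le\rank_{CP}(\A'\otimes B)$.

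By \eqref{eq:size}, $\sigma(\A')\le2^{km}\theta^{km/2}$. Apply \eqref{eq:main} to $\A'\otimes B$ with $b=1$ and $D=\theta$. Here
\[
h_{\theta+1}=\binom{2\theta+1}{\theta}^{km}\le4^{\theta km}\le n^{4\theta k}\le L,
\]
so the CP-rank is at most $8^{km}\theta^{km/2}L+L$. The claim follows from $8^{km}\le\theta^{\delta m}$.
\end{IEEEproof}

For a generic $\A$ of even order $k=2d$, the CP-rank exceeds the M$^+$-rank $n^d$ by a factor of at least $n^{d-1}/(2d)$. The M$^+$-rank of $\A\otimes B$ is at least $n^dL$. By Theorem~\ref{thm:poly}, a matrix factor of polynomial rank thus reduces the ratio to $O(n^\delta)$, for any fixed $d$ and $\delta$.

\subsection{Rectangular Matrix Multiplication}

Let $R(n,n,L)$ be the least number of multiplications in a bilinear algorithm for the product of an $n\times n$ matrix and an $n\times L$ matrix. Multiplications by constants are not counted. This number is the CP-rank of $\mathcal{K}_{n,1}^{[L]}$. Corollary~\ref{cor:block} and Proposition~\ref{prop:tight} determine its growth to within one multiplication per column.

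\begin{corollary}\label{cor:mm}
For $n\ge2$, $L\ge1$ and $0<\epsilon\le1$,
\[
R(n,n,L)\le(1+\epsilon)\,2nL+n(7n^2/\epsilon)^{n^2}.
\]
Consequently,
\[
2n-1\le\lim_{L\to\infty}\frac{R(n,n,L)}{L}\le2n.
\]
\end{corollary}

The limit exists because $R(n,n,L)$ is subadditive in $L$.

\subsection{Asymptotic Rank}

The asymptotic rank of a tensor is
\[
\widetilde R(\T)=\inf_{t\ge1}\rank_{CP}(\T^{\boxtimes t})^{1/t};
\]
see \cite{BCK26} for recent bounds at higher orders. For this quantity, the factor $2^k$ disappears in the limit of many blocks.

\begin{corollary}
For every $\T\in\FF^{n_1\times\cdots\times n_k\times p\times q}$,
\[
\lim_{L\to\infty}\widetilde R(\T^{[L]})/L=\mu(\T).
\]
\end{corollary}
\begin{IEEEproof}
The multiplicativity of $r_S$ gives $\widetilde R(\T^{[L]})\ge\mu(\T)L$. For the other direction, fix $t$. Up to permutations, $(\T^{[L]})^{\boxtimes t}$ is block diagonal with $L^t$ blocks equal to $\T^{\boxtimes t}$. By Corollary~\ref{cor:block} with $\epsilon=1$, its CP-rank is at most $2^{k+1}\mu(\T)^tL^t$ plus a term independent of $L$. Hence
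\[
\limsup_{L\to\infty}\widetilde R(\T^{[L]})/L\le2^{(k+1)/t}\mu(\T).
\]
Now let $t\to\infty$.
\end{IEEEproof}

\section{Concluding Remarks}

In this paper, we studied tensors with $k$ modes of fixed dimension and $N\times N$ slices of off-diagonal rank $o(N)$. Up to an error $o(N)$, their unfolding ranks approximate the CP-rank within the optimal factor $2^k$. At order four, with a nonsingular slice, the M$^+$-rank does so within the optimal factor $4+o(1)$. The bounds come from exact decompositions, whose numerical conditioning we have not studied.

Two limitations remain. First, a constant factor is obtained only when the number of blocks is exponential in the short dimensions. It would be interesting to know whether polynomially many blocks suffice. Second, the blocks share all modes but two. An analogous bound for tensors that are block diagonal in three modes would imply, by the asymptotic sum inequality \cite{Sch81}, that the exponent of matrix multiplication is two. Our construction does not give such a bound, because it needs all but one of the polynomials being multiplied to have low degree.

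\end{document}
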